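# The Best Way to Forget in Q Learning with Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online nearest neighbor $Q$ learning attaches to each sample a Bellman target, or label, and never recomputes it. Zhao and Lai [1] average these labels over a sliding window. Their guarantee requires $H=1/(1-\gamma)$ times more samples than that of their offline method. We ask whether another weighting of the labels avoids this loss. Under synchronous sampling, we determine the best error over all nonnegative weights in space and time, up to constants. With $A$ actions and a large number $T$ of rounds, the best pointwise error for Lipschitz Markov decision processes in dimension $d$ is $\Theta(H^2(\ln A/T)^{1/(d+2)})$. For $K$ discrete states and every $T$, the best uniform error is
$$\Theta\Big(\min\Big\{H,\sqrt{(H^4\ln A+H^3\ln K)/T}\Big\}\Big).$$
The sliding window attains both rates. In particular, no schedule of learning rates in $[0,1]$, target updates, minibatches or iterate averaging removes the extra factor $H$ from $Q$ learning. That factor multiplies only $\ln A$. It does not multiply the logarithm of the number of states or of the inverse failure probability.

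## I. Introduction

In nonparametric regression, each sample comes with a response, and a local averaging method only has to choose weights. In $Q$ learning for a Markov decision process (MDP), the response is constructed by the learner. It is the reward plus the discounted value of the next state under the current estimate. We call this number the *label* of the sample. Old labels come from poor estimates, so an online method must decide how to forget them.

Two choices have been analyzed for continuous state spaces. Shah and Xie [2] work in batches and reset their sample counts after each batch. Zhao and Lai [1] average the labels of nearest neighbors collected between times $\beta t$ and $t$. They also study an offline method that recomputes all labels until convergence. Their online sample bound exceeds their offline bound by the factor $H=1/(1-\gamma)$, which they attribute to the samples that leave the window.

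A window is only one way to forget. One could retain every label with a decaying weight, trade age against distance, alternate between short and long windows, or use a much longer average for the final answer. This leads to our question: *if each label is written only once, what is the best way to weight the labels, and how accurate is it?*

We allow arbitrary nonnegative weights that depend on time and on the positions of the samples. We use synchronous sampling, so that finite and continuous state spaces can be treated together. Our results are as follows.

- For finite state spaces, the window reaches uniform error $\epsilon$ with probability $1-\delta$ after $O((H^4\ln A+H^3\ln(K/\delta))/\epsilon^2)$ rounds. This holds for all $\epsilon\le H$, with no further logarithms or burn-in cost.
- Every weighting needs $\Omega(H^4\ln A/\epsilon^2)$ rounds on one fixed MDP with three states. The lower bound of Li et al. [3] covers two families of learning rates and loses logarithmic factors.
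- For continuous state spaces, the best sample complexity over all weightings is $\Theta(H^{2d+4}\ln A/\epsilon^{d+2})$ for small $\epsilon$. The window attains it with the value of $\beta$ proposed in [1]. A method that reuses transitions needs only $\tilde O(H^{2d+3}/\epsilon^{d+2})$ rounds.

Thus the window is optimal within this class, and its loss against offline estimation is real.

## II. Related Work

**$Q$ learning with particular weights.** The closest result is that of Li et al. [3], which improves the $H^5$ bound of [4]. For constant and rescaled linear learning rates, they show that $H^4/\epsilon^2$ rounds are necessary and sufficient, up to logarithms. Their upper bound assumes $\epsilon\le1$, and its logarithmic factors, including the one involving $K/\delta$, multiply $H^4$. Other works analyze batches and target updates [5]–[8]. Polyak–Ruppert averaging has an optimal leading term under a regularity condition that holds when there is an action gap [9], but its remainder depends on the instance.

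**Methods with optimal horizon dependence.** Solving the empirical MDP requires $O(H^3\ln(KA/\delta)/\epsilon^2)$ rounds for $\epsilon<1$ [10]. Variance reduction also achieves $H^3$ [11], [12]. For policy learning, the minimax complexity is now known up to constants [13]. The methods of [10]–[12] evaluate more than one value function on the same transition, so they lie outside our class.

**Ideas used in the proofs.** Nonnegative weights are the averagers of Gordon [14], here acting in time as well as space. The upward bias caused by maximizing noisy estimates was identified in [15], [16]. Our hard MDP uses the tied actions and rare exits of the example in [3]. Our variance estimate is a version of the total variance argument of [10], applied to the iterates as in [3]. We also use the exponential weights potential to prove a lower bound, as in [17], and an exponential moment argument modeled on the annealed bound for directed polymers [18].

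We know of no earlier lower bound of order $H^4$ for arbitrary weights, nor of an upper bound that separates $H^4\ln A$ from $H^3\ln(K/\delta)$.

## III. Preliminaries

The state space is $\mathcal S=\{1,\dots,K\}\times[0,1]^d$, a union of $K$ cubes that we call *components*. When $d=0$, it is a set of $K$ states. Each component has between $1$ and $A$ actions, where $A\ge2$. Distances are measured in the maximum norm.

We assume $\gamma\in[1/2,1)$, so $H\ge2$. The mean reward is $r$ and the transition kernel is $p$. The optimal values satisfy
$$Q^*(s,a)=r(s,a)+\gamma\int V^*(s')\,p(ds'|s,a),\qquad V^*(s)=\max_aQ^*(s,a).$$

**Assumption 1.**

(a) All rewards lie in $[0,1]$.

(b) For $s=(i,x)$, $s'=(i,x')$ and every action $a$,
$$|r(s,a)-r(s',a)|\le\|x-x'\|,\qquad \|p(\cdot|s,a)-p(\cdot|s',a)\|_1\le\|x-x'\|.$$

(c) The *design* $X_1,\dots,X_T$ is i.i.d. uniform on $[0,1]^d$. In round $t$, for every component $i$ and action $a$, the learner receives a reward and next state $(R_t(i,a),S'_t(i,a))$ generated from $((i,X_t),a)$. Given the design, these pairs are independent.

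Condition (b) is the integrated form of the Lipschitz conditions in [1], [2], with constants normalized to one. Since $0\le V^*\le H$ and $1+\gamma H=H$, it makes $Q^*$ $H$-Lipschitz on each component. Condition (c) is a standard sampling scheme for fitted value iteration [19]. When $d=0$, it is the synchronous model of [3].

**Definition 1.** An *averaging rule* consists of a constant $q_{\rm init}\in[0,H]$ and weights $w_{tj}(x)\ge0$, for $0\le j<t\le T+1$, with $\sum_jw_{tj}(x)=1$. The weights are arbitrary measurable functions of $x$ and the entire design, and may depend on $T,\gamma,K,A$. The rule computes
$$q_t((i,x),a)=w_{t0}(x)q_{\rm init}+\sum_{j=1}^{t-1}w_{tj}(x)Y_j(i,a),\tag{1}$$
$$V_t(s)=\max_aq_t(s,a),\qquad Y_t(i,a)=R_t(i,a)+\gamma V_t(S'_t(i,a)),\tag{2}$$
and returns $q_{T+1}$.

All estimates and labels lie in $[0,H]$.

The definition includes $q_{t+1}=(1-\alpha_t)q_t+\alpha_tY_t$ for every deterministic sequence $\alpha_t\in[0,1]$. It includes minibatches and hard or soft target updates, with $q_t$ as the target table. It also includes anchoring at the initial value, and weighted nearest neighbor and kernel rules. The last row of weights is unrestricted, so the output may be any average of earlier estimates.

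## IV. Sliding Window Method

We state the online method of [1] in this sampling model. We keep its value of $\beta$ and adjust the number of neighbors. Put
$$\beta=\gamma^{\frac{d+2}{d+3}},\qquad \ell_t=\lfloor(1-\beta)t\rfloor,\qquad h_t=\Big(\frac{\ln A}{t}\Big)^{\frac1{d+2}},\qquad k_t=\big\lceil\ell_t\min(h_t,1)^d\big\rceil .$$

**Algorithm 1** (sliding window). For $t=1,\dots,T+1$:

1. Let $\mathcal N_t(x)$ index the $k_t$ nearest neighbors of $x$ among the $\ell_t$ points $\{X_j:\beta t\le j<t\}$, breaking ties by index.
2. Let $q_t((i,x),a)$ be the average of $Y_j(i,a)$ over $\mathcal N_t(x)$, or zero if this set is empty.
3. If $t\le T$, compute and store the labels (2).

When $d=0$, the algorithm averages the whole window.

**Theorem 1.** *Let $d=0$. Under Assumption 1, for all $T\ge1$ and $\delta\in(0,1)$, Algorithm 1 satisfies*
$$\|q_{T+1}-Q^*\|_\infty\le500\sqrt{\frac{H^4\ln A+H^3\ln(K/\delta)}{T}}$$
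*with probability at least $1-\delta$.*

*Proof (outline).* The usual analysis takes a union bound over states at every Bellman step, and so pays for $\ln K$ about $H$ times. We instead propagate an exponential moment through the recursion. Each maximization multiplies this moment by $A$, and we take a union bound over states only at the end. The label variances telescope against $(H-V_t)^2$. The full proof is in Appendices A and B. ∎

The same argument applies to continuous states.

**Theorem 2.** *Let $d\ge1$. Under Assumption 1, there is a constant $C_d$, depending only on $d$, such that for all $T\ge1$, Algorithm 1 satisfies*
$$\sup_{s,a}\mathbb E|q_{T+1}(s,a)-Q^*(s,a)|\le C_dH^2\Big(\frac{\ln A}{T}\Big)^{\frac1{d+2}}.$$

The proof is in Appendix C.

## V. Arbitrary Weights

We now show that no averaging rule does better. The hard MDPs use three components, named $0,+,-$. Any other components are absorbing and unreachable. The position of the next state within its component is always uniform.

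- Components $+$ and $-$ are absorbing and have one action. Their rewards are $1$ and $0$, respectively.
- Component $0$ has $m$ actions, each with mean reward $1/2$. The reward is independent of the next state.
- From $((0,x),a)$, the next component is $0$ with probability $\gamma$, and $\pm$ with probability $\frac1{2H}\pm f(x,a)$. Here $\sum_af(x,a)=0$.

Write $\mathcal M_m$ for the case $f=0$. Its optimal values are $H/2$, $H$ and $0$ on components $0$, $+$ and $-$.

**Theorem 3.** *Let $d=0$. There is an absolute constant $c>0$ such that the following hold for every $T\ge1$ and every averaging rule.*

*(a) On $\mathcal M_A$ with deterministic rewards,*
$$\max_{s,a}\mathbb E|q_{T+1}(s,a)-Q^*(s,a)|\ge c\min\Big\{H,\sqrt{H^4\ln A/T}\Big\}.$$

*(b) For $K\ge4$, there is an MDP with $K$ states, independent of the rule, on which*
$$\mathbb E\|q_{T+1}-Q^*\|_\infty\ge c\min\Big\{H,\sqrt{H^3\ln K/T}\Big\}.$$

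*Proof (outline).* View the weights as the transition probabilities of a Markov chain running backward in time. To estimate the absorbing states, this chain must survive for order $H$ steps. It has only $T$ units of time, so many of its steps have length $O(T/H)$. At each such step, much of the weight lies on $O(T/H)$ labels, and maximization creates a positive bias. These biases add. The full proof is in Appendix D. ∎

Integrating the tail bound in Theorem 1 and combining it with Theorem 3 gives, for all $K\ge3$, $A\ge2$ and $T\ge1$,
$$\inf_{\text{rules}}\ \sup_{\text{MDPs}}\ \mathbb E\|q_{T+1}-Q^*\|_\infty\asymp\min\left\{H,\sqrt{\frac{H^4\ln A+H^3\ln K}{T}}\right\}.\tag{3}$$

The MDP in part (a) is fixed, so even weights tuned to that MDP cannot help. Exact ties are not essential. Changing the rewards by at most $\zeta$ changes both $q_{T+1}$ and $Q^*$ by at most $H\zeta$. For each $T$, the bound therefore persists on an MDP with a unique optimal policy.

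With continuous states, a rule can also reduce noise by averaging over a larger region. The next theorem accounts for this freedom.

**Theorem 4.** *Let $d\ge1$, $K\ge3$ and $T\ge H^{3(d+2)}\ln A$. For every averaging rule, some MDP satisfying Assumption 1 has*
$$\sup_{s,a}\mathbb E|q_{T+1}(s,a)-Q^*(s,a)|\ge c_dH^2\Big(\frac{\ln A}{T}\Big)^{\frac1{d+2}},$$
*where $c_d>0$ depends only on $d$.*

The proof is in Appendix E. An oscillating $f$ forces the weights to concentrate in space, and the backward chain then forces them to concentrate in time.

## VI. Discussion

### A. Comparison with [1]

- **Dependence on the horizon.** The exponents $d+2$ and $d+3$ stated in [1] treat the Lipschitz constant of $Q^*$ and the noise level $\sigma_U$ as constants. Both can grow linearly in $H$, by Lemmas 1 and 3 there. With this dependence included, the online bound is $\tilde O(H^{2d+5}/\epsilon^{d+2})$. In our setting, Theorems 2 and 4 identify the exact exponent as $2d+4$.
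- **Source of the loss.** Theorem 3 shows that retaining old labels does not remove the loss. Theorem 1 shows that the terms involving $K$ and $\delta$ carry only $H^3$, even though old labels are discarded. The extra factor comes from maximizing over averages of recent labels.
- **Sampling.** The analysis in [1] concerns a single trajectory and also treats unbounded spaces. Our theorems use bounded spaces and Assumption 1(c). We do not claim them for a single trajectory.

### B. Comparison with offline estimation

For finite spaces and $\epsilon<1$, the empirical MDP needs $O(H^3\ln(KA)/\epsilon^2)$ rounds at constant confidence [10]. By (3), the ratio of the best averaging complexity to this bound is of order
$$1+\frac{H\ln A}{\ln(KA)}.$$
It is of order $H$ for a fixed number of states. It is bounded once $K\ge A^H$.

For $d\ge1$, divide each component into cells of side $h\asymp\epsilon/H^2$. The samples in a cell are i.i.d. transitions of the aggregated finite MDP. Since $Q^*$ is $H$-Lipschitz, aggregation changes it by $O(H^2h)$. The bound of [10], together with Hoeffding's inequality for the rewards, requires $\tilde O(H^3/\epsilon^2)$ samples per cell. Thus $\tilde O(H^{2d+3}/\epsilon^{d+2})$ rounds suffice offline. Theorem 4 shows that every averaging rule loses a factor $H$, up to logarithms.

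## VII. Conclusion

We have determined the accuracy of the best nonnegative weighting of labels that are written once. In both finite and continuous state spaces, the sliding window is optimal up to a constant. Our lower bounds do not cover negative weights, weights that differ between actions, or weights chosen from the observed rewards and transitions. Whether predetermined negative weights can reduce the exponent of $H$ remains open.

## Appendix A. Auxiliary Lemmas

Throughout this appendix we condition on the design, so the weights are deterministic. Let $\mathcal F_j$ be generated by the samples of rounds $1,\dots,j$. Then $q_j$ is $\mathcal F_{j-1}$-measurable. Define
$$\bar Y_j=\mathbb E[Y_j|\mathcal F_{j-1}],\qquad \eta_j=Y_j-\bar Y_j,\qquad v_j=\mathbb E[\eta_j^2|\mathcal F_{j-1}].$$

The first two lemmas concern Algorithm 1. Given $t$, $s=(i,x)$ and $a$, write $\langle\cdot\rangle$ for the average over $j\in\mathcal N_t(x)$, with labels evaluated at $(i,a)$. For functions $g_j$ on $\mathcal S$, put
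$$(Pg)_j=\int g_j(s')\,p(ds'|(i,X_j),a).$$

**Lemma 1.** *Let $U_t=(H-V_t)^2$. If $k_t\ge1$, then for every $s$ and $a$,*
$$\langle v\rangle\le\langle PU\rangle-U_t(s)+2H+2H|\langle\eta\rangle|.$$

*Proof.* If $b,b'\in[0,H]$ and $b\le b'+e$ with $e\ge0$, then $b^2\le b'^2+2He$. We use this twice.

First, $H-Y_j\le H-V_j(S'_j)+1$. Hence
$$v_j=\mathbb E[(H-Y_j)^2|\mathcal F_{j-1}]-(H-\bar Y_j)^2\le(PU)_j+2H-(H-\bar Y_j)^2.$$
Second, $V_t(s)\ge q_t(s,a)=\langle\bar Y\rangle+\langle\eta\rangle$. Together with Jensen's inequality, this gives
$$U_t(s)\le\langle(H-\bar Y)^2\rangle+2H|\langle\eta\rangle|.$$
Average the first inequality and add the second. ∎

We record some properties of the window. The definition of $\beta$ gives
$$\frac2{3H}\le1-\beta\le\frac1H,\qquad \gamma h_j\le\beta h_t\quad\text{for }j\ge\beta t.\tag{4}$$
If $h_t\le1/(4H)$, then $t\ge2H$ and $\ell_t\ge t/(3H)$. Therefore
$$k_t\ge\frac{\ln A}{3Hh_t^2}.\tag{5}$$
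Call an index $j$ in the window *old* if $j\le\beta^{1/3}t$. Since $1-\beta^{1/3}\le(1-\beta)/2$, at least half of the window is old.

Fix $\lambda\ge1$. Call a time $t$ *good* if $h_t\le1/(4\lambda H)$ and, for every $x$:

- all neighbors in $\mathcal N_t(x)$ are within distance $4h_t$ of $x$;
- at least a quarter of these neighbors are old.

Let $D$ be the largest value of $1/h_t$ over times $t\le T+1$ that are not good.

**Lemma 2.** *There are nonnegative random functions $y^0,\dots,y^3$ such that, for all $s$ and $b$,*
$$\frac{\max_a|q_{T+1}(s,a)-Q^*(s,a)|}{h_{T+1}}\le15\lambda H^2+HD+\frac{6H}{\lambda\ln A}\sum_{b=0}^3y^b(s),$$
$$\mathbb E\,e^{y^b(s)/4}\le A^{4H}.$$

*Proof.* **Step 1: the noise in one window.** For a good time $t$, put $\lambda_t=\lambda h_t\le1/(4H)$ and
$$\chi_t(s,a)=k_t\big(\lambda_t|\langle\eta\rangle|-\lambda_t^2\langle v\rangle\big)_+.$$
Since $|\lambda_t\eta_j|\le1$, we have $\mathbb E[e^{\pm\lambda_t\eta_j}|\mathcal F_{j-1}]\le e^{\lambda_t^2v_j}$. The two resulting exponential supermartingales give
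$$\mathbb E\big[e^{\chi_t(s,a)}\,\big|\,\mathcal F_{\lceil\beta t\rceil-1}\big]\le3.\tag{6}$$

By definition, $|\langle\eta\rangle|\le\lambda_t\langle v\rangle+\chi_t/(\lambda_tk_t)$. Insert Lemma 1 and absorb the term $2H\lambda_t|\langle\eta\rangle|\le|\langle\eta\rangle|/2$ on the left. Using (5) and $(1-\beta)U_j\le H$, we obtain
$$\frac{|\langle\eta\rangle|}{h_t}\le2\lambda\big(\beta\langle PU\rangle-U_t(s)+3H\big)+\frac{6H}{\lambda\ln A}\chi_t(s,a).\tag{7}$$

**Step 2: the error recursion.** Let $e_t(s)=\max_a|q_t(s,a)-Q^*(s,a)|$. At a good time, the Bellman equation and the Lipschitz bound on $Q^*$ yield
$$|q_t(s,a)-Q^*(s,a)|\le4Hh_t+|\langle\eta\rangle|+\gamma\langle Pe\rangle.$$
Set $z_t=e_t/h_t+2\lambda U_t$. By (4) and (7),
$$z_t(s)\le10\lambda H+\max_a\Big\{\frac{6H}{\lambda\ln A}\chi_t(s,a)+\beta\langle Pz\rangle\Big\}.$$
At all other times, $z_t\le HD+2\lambda H^2$.

To separate overlapping windows, divide time into blocks and four classes:
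$$n(t)=\lfloor3\log_{1/\beta}t\rfloor,\qquad b(t)=n(t)\bmod4.$$
Define $y_t^b=0$ if $t$ is not good. Otherwise define
$$y_t^b(s)=\max_a\big\{\mathbf 1\{b(t)=b\}\chi_t(s,a)+\beta\langle Py^b\rangle\big\}.\tag{8}$$
Since $15\lambda H^2(1-\beta)\ge10\lambda H$, induction gives
$$z_t\le15\lambda H^2+HD+\frac{6H}{\lambda\ln A}\sum_by_t^b.$$
This proves the first assertion, with $y^b=y^b_{T+1}$.

**Step 3: the exponential moment.** Put $M=(3A)^{1/(1-\beta)}\le A^{4H}$. We show by induction that $\mathbb E e^{y_t^b(s)/4}\le M$. Only good times need consideration. By Jensen's inequality and the induction hypothesis,
$$\mathbb E e^{\beta(Py^b)_j/4}\le M^\beta\qquad(j<t).\tag{9}$$

Suppose $b(t)=b$ and $j$ is old. Then $n(j)<n(t)$. Every $t'\le j$ in class $b$ therefore has $n(t')\le n(t)-4$, which implies $t'<\beta t$. Thus $y_j^b$ is $\mathcal F_{\lceil\beta t\rceil-1}$-measurable.

At least a quarter of the neighbors are old, so for each action,
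$$\frac14\big(\chi_t+\beta\langle Py^b\rangle\big)\le\Big\langle\mathbf 1\{j\text{ old}\}\chi_t+\frac\beta4(Py^b)_j\Big\rangle.$$
By convexity, (6) and (9), the exponential of the right side has expectation at most $3M^\beta$. If $b(t)\ne b$, the required bound follows from convexity and (9) alone. Summing over actions in (8) gives $\mathbb E e^{y_t^b(s)/4}\le3AM^\beta=M$. ∎

The next lemma bounds the maximum of several martingales from below. It allows their increments to depend on one another's past, as the labels do.

**Lemma 3.** *Let $G_0=0,G_1,\dots,G_N$ be a bounded martingale in $\mathbb R^m$, $m\ge2$, with increments $\Delta_j$. Suppose there are constants $\rho\in(0,1]$ and $z_j\ge0$ such that*
$$\mathbb E[\psi(\Delta_j(a)-\Delta_j(a'))|\mathcal F_{j-1}]\ge\rho\,\psi(z_j)\tag{10}$$
*for all $a\ne a'$ and all even convex functions $\psi$ with $\psi(0)=0$. Put $B=\mathbb E\max_aG_N(a)$.*

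*(a) If $I\subset\{1,\dots,N\}$ and $k\ge\max\{|I|,(\ln m)/\rho\}$, then*
$$B\ge\frac1{96}\sqrt{\frac{\rho\ln m}{k}}\sum_{j\in I}z_j.$$

*(b) If $\rho=1$, then $B\ge\|z\|_2/96$.*

*Proof.* Write $\phi=\ln\cosh$. We first show that, for every $\theta>0$,
$$B\ge\min\Big\{\frac\theta4\ln m,\ \frac{\rho\theta}8\sum_j\phi\Big(\frac{z_j}{2\theta}\Big)\Big\}.\tag{11}$$

Assume $B<\frac\theta4\ln m$. The function $g(x)=\max_ax_a-\frac1m\sum_ax_a$ is nonnegative and convex, so $\mathbb Eg(G_{j-1})\le B$. By Markov's inequality, $g(G_{j-1})\le\frac\theta2\ln m$ with probability at least $1/2$.

Let $\pi$ be the probability vector proportional to $e^{G_{j-1}(a)/\theta}$. On the event above,
$$\pi_a\le e^{g(G_{j-1})/\theta}/m\le m^{-1/2}\le3/4,$$
and hence $\sum_{a\ne a'}\pi_a\pi_{a'}\ge1/4$.

For any vector $x$, concavity of the logarithm gives
$$\ln\sum_a\pi_ae^{x_a}=\ln\sum_{a,a'}\pi_a\pi_{a'}\frac{e^{x_a}+e^{x_{a'}}}2\ge\sum_a\pi_ax_a+\sum_{a,a'}\pi_a\pi_{a'}\phi\Big(\frac{x_a-x_{a'}}2\Big).$$
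Apply this with $x=\Delta_j/\theta$, and let $\Phi(x)=\theta\ln(\frac1m\sum_ae^{x_a/\theta})$. By (10),
$$\mathbb E[\Phi(G_j)-\Phi(G_{j-1})]\ge\frac{\rho\theta}8\phi\Big(\frac{z_j}{2\theta}\Big).$$
Summing proves (11), since $\Phi(0)=0$ and $\Phi(x)\le\max_ax_a$.

We now use $\phi(x)\ge x^2/3$ for $|x|\le1$. For (a), assume $Z=\sum_Iz_j>0$ and take $\theta=Z\sqrt{\rho/(k\ln m)}$. Convexity gives
$$\sum_j\phi\Big(\frac{z_j}{2\theta}\Big)\ge k\,\phi\Big(\frac Z{2\theta k}\Big)\ge\frac{\ln m}{12\rho}.$$
For (b), assume $z\ne0$ and take $\theta=\|z\|_2$, so that the sum is at least $1/12$. Both conclusions follow from (11). ∎

The last lemma concerns an arbitrary averaging rule on the MDPs of Section V. We now condition also on all samples from components $+$ and $-$. These have the same law in all the MDPs under consideration. The quantities $\nu_j,u_j$ defined by
$$\int V_j(\pm,x)\,dx=\nu_j\pm u_j$$
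are then deterministic, and $|u_j|\le H/2$.

Let $\bar q_t(x)$ be the average of $q_t((0,x),a)$ over actions. Define the gain from maximization by
$$B_t(x)=\mathbb E[V_t(0,x)-\bar q_t(x)]\ge0.$$

Fix a position $x_0$ and start a backward chain at $(\tau_0,\xi_0)=(T+1,x_0)$. From $(t,x)$, it moves to time $j$ with probability $w_{tj}(x)$ and draws a fresh uniform position. It stops at time $0$. For functions $g_t(x)$, put
$$\mathcal L[g]=\mathbb E\sum_{n\ge1:\ \tau_n\ge1}\gamma^{2n}g_{\tau_n}(\xi_n).$$
After its first step, the chain can make at most $T/\ell$ steps longer than $\ell$. Thus, with $F_t^\ell(x)=\sum_{1\le j<t-\ell}w_{tj}(x)$,
$$\mathcal L[1]\le H,\qquad \mathcal L[F^\ell]\le T/\ell.\tag{12}$$

**Lemma 4.**

*(a) For every MDP $\mathcal M$ of Section V,*
$$\mathbb E_{\mathcal M}\,\bar q_{T+1}(x_0)-\mathbb E_{\mathcal M_1}\bar q_{T+1}(x_0)=\mathcal L[B].$$

*(b) On $\mathcal M_m$, $m\ge2$, if $I\subset\{1,\dots,t-1\}$ and $k\ge\max\{|I|,H\ln m\}$, then*
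$$B_t(x)\ge\frac1{192}\sqrt{\frac{\ln m}{Hk}}\sum_{j\in I}w_{tj}(x)|u_j|.$$

*(c) If the rewards in component $0$ of $\mathcal M_2$ are fair coins, then*
$$B_t(x)\ge\frac1{192}\Big(\sum_{j\ge1}w_{tj}(x)^2\Big)^{1/2}.$$

*Proof.* The conditional mean of a label is
$$\bar Y_j(0,a)=\frac12+\gamma(1-\gamma)\nu_j+\gamma^2\int V_j(0,x)\,dx+2\gamma u_jf(X_j,a).\tag{13}$$
The last term vanishes on averaging over actions. Consequently,
$$\mathbb E\bar q_t(x)=w_{t0}(x)q_{\rm init}+\sum_{j\ge1}w_{tj}(x)\Big[\frac12+\gamma(1-\gamma)\nu_j+\gamma^2\int(\mathbb E\bar q_j+B_j)\Big].\tag{14}$$
On $\mathcal M_1$, the same recursion holds with $B=0$. Subtracting and iterating proves (a).

If $f=0$, then (13) is the same for all actions. Therefore
$$B_t(x)=\mathbb E\max_a\sum_{j\ge1}w_{tj}(x)\eta_j(0,a).$$
We verify (10) for this martingale. Action $a$ exits component $0$ with probability $1/H$. Condition on that event, on $\mathcal F_{j-1}$, on its reward, and on the sample of action $a'$. The two exit components are equally likely. Given the exit component, $\Delta_j(a)-\Delta_j(a')$ has mean $b\pm z_j$ for some $b$, where $z_j=\gamma w_{tj}(x)|u_j|$.

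Since $\frac12[\psi(b+z_j)+\psi(b-z_j)]\ge\psi(z_j)$, Jensen's inequality gives (10) with $\rho=1/H$. Lemma 3(a) proves (b).

For (c), condition instead on $\mathcal F_{j-1}$ and on everything in round $j$ except the reward of action $a$. This gives (10) with $\rho=1$ and $z_j=w_{tj}(x)/2$. Apply Lemma 3(b). ∎

## Appendix B. Proof of Theorem 1

Put $\Lambda=H\ln A+\ln(K/\delta)$ and apply Lemma 2 with $\lambda=\sqrt{\Lambda/(H\ln A)}$. When $d=0$, every time with $h_t\le1/(4\lambda H)$ is good. Hence $D\le4\lambda H$.

Markov's inequality gives
$$\mathrm P(y^b(s)>20\Lambda)\le A^{4H}e^{-5\Lambda}\le A^{-H}\frac\delta K\le\frac\delta{4K}.$$
After a union bound over $b$ and $s$, with probability at least $1-\delta$,
$$\|q_{T+1}-Q^*\|_\infty\le h_{T+1}\Big(19\lambda H^2+\frac{480H\Lambda}{\lambda\ln A}\Big)=499\sqrt{\frac{H^3\Lambda}{T+1}}.\qquad∎$$

## Appendix C. Proof of Theorem 2

Take $\lambda=1$ in Lemma 2. Jensen's inequality gives $\mathbb Ey^b(s)\le16H\ln A$. It therefore suffices to show that $\mathbb ED\le CH$. All constants in this appendix depend only on $d$.

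Suppose $h_t\le c/H$. By (5), $k_t\ge\ln A/(3ch_t)$. On the other hand,
$$\ln t=\ln\ln A+(d+2)\ln(1/h_t)\le C\ln A/h_t.$$
Thus $k_t/\ln t$ exceeds any prescribed constant if $c$ is small enough.

Split the window into its old indices and its remaining indices. With probability at least $1-t^{-3}$, each group, of size $n$ say, satisfies
$$\big|\#\{j:X_j\in E\}-n\,{\rm vol}(E)\big|\le\tfrac1{10}n\,{\rm vol}(E)+C\ln t\tag{15}$$
for all axis-parallel boxes $E\subset[0,1]^d$. To see this, apply Bernstein's inequality and a union bound to boxes with corners in $t^{-1}\mathbb Z^d$. Any other box lies between two such boxes whose volumes differ by $O(d/t)$.

Fix $x$ and let $R$ be the distance to its $k_t$-th neighbor. Within the unit cube, the open and closed balls of radius $R$ have the same volume $v\ge R^d$. The open ball contains at most $k_t$ points of the window, and the closed ball contains at least $k_t$. For small $c$, (15) gives
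$$0.8k_t\le\ell_tv\le2k_t.$$
Since $k_t\le2\ell_th_t^d$, we obtain $R\le4h_t$. The number of old points in the open ball is at least
$$0.45\,\ell_tv-C\ln t\ge k_t/4.$$

Hence every $t$ with $h_t\le c/H$ is good with probability at least $1-t^{-3}$. It follows that
$$\mathbb ED\le H/c+\sum_{t\ge1}t^{-3}/h_t\le CH.\qquad∎$$

## Appendix D. Proof of Theorem 3

When $d=0$, the sequences $\nu_t$ and $u_t$ satisfy
$$\nu_t=w_{t0}q_{\rm init}+\sum_{j\ge1}w_{tj}\big(\tfrac12+\gamma\nu_j\big),\qquad u_t=\sum_{j\ge1}w_{tj}\big(\tfrac12+\gamma u_j\big).$$
Comparison with (14) shows that $\mathbb E_{\mathcal M_1}\bar q_t=\nu_t$. Let $N$ count the indices $n\ge1$ with $\tau_n\ge1$. Iterating the second recursion gives
$$u_t=\frac H2\,\mathbb E[1-\gamma^N\mid\tau_0=t].\tag{16}$$

In either part of the theorem, let $\epsilon$ denote the error on the left side. Accuracy at the absorbing states implies
$$|\nu_{T+1}-H/2|\le\epsilon,\qquad \mathbb E\gamma^N\le2\epsilon/H.$$
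We may assume $\epsilon\le H/256$. Put $n_0=\lceil H\rceil$, so that $1/8\le\gamma^{n_0}\le1/2$. Then
$$\mathrm P(N\le2n_0)\le64\,\mathbb E\gamma^N\le1/2.$$

Let $\ell=\max\{2T/H,H\ln A\}$ and
$$Z_t=\sum_{j\ge\max(1,t-\ell)}w_{tj}u_j.$$
By (16) and the Markov property,
$$\mathcal L[Z]=\frac H2\,\mathbb E\sum_{n=1}^{N-1}\gamma^{2n}\,\mathbf 1\{\tau_n-\tau_{n+1}\le\ell\}\,(1-\gamma^{N-n-1}).$$
Suppose $N>2n_0$. At most $T/\ell\le H/2$ steps are longer than $\ell$, so at least $H/2$ of the first $n_0$ indicators equal one. Each corresponding term is at least $1/128$. Therefore
$$\mathcal L[Z]\ge H^2/1024.\tag{17}$$

**Part (a).** Lemma 4(a) gives $\mathcal L[B]\le2\epsilon$. Apply Lemma 4(b) to the indices defining $Z_t$, with $k=\ell$. By (17),
$$2\epsilon\ge\frac1{192}\sqrt{\frac{\ln A}{H\ell}}\,\frac{H^2}{1024}.$$
Substituting the value of $\ell$ proves (a).

**Part (b).** Use the two absorbing states and $m=K-2$ copies of state $0$ of $\mathcal M_1$. Each copy returns to itself with probability $\gamma$. For copy $i$,
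$$q_t(i)-\nu_t=\sum_{j\ge1}w_{tj}\big[\gamma^2(q_j(i)-\nu_j)+\eta_j(i)\big].$$
Thus
$$q_{T+1}(i)-\nu_{T+1}=\sum_{j=1}^Tg_j\eta_j(i),\qquad g_j=\sum_{n\ge1}\gamma^{2(n-1)}\mathrm P(\tau_n=j).$$

These sums form a martingale indexed by the copies. As in Lemma 4(b), it satisfies (10) with $\rho=1/H$ and $z_j=\gamma g_ju_j$. Dropping the restriction on step length in $\mathcal L[Z]$ shows that $\sum_jg_ju_j\ge\mathcal L[Z]$. Lemma 3(a), with $k=\max\{T,H\ln m\}$, now gives
$$2\epsilon\ge\mathbb E\max_i\big(q_{T+1}(i)-\nu_{T+1}\big)\ge\frac1{192}\sqrt{\frac{\ln m}{Hk}}\,\frac{H^2}{1024}.$$
Since $\ln m\ge\frac12\ln K$, this proves (b). ∎

## Appendix E. Proof of Theorem 4

Put $\bar h=(\ln A/T)^{1/(d+2)}\le H^{-3}$. Suppose that a rule has pointwise risk at most $\epsilon=c_1H^2\bar h$ on every MDP in the class. We derive a contradiction when $c_1$ is sufficiently small. All other constants depend only on $d$ and are independent of $c_1$.

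**Step 1: the MDPs.** Let $\kappa=1/(48(d+1))$ and $h_0=3104\epsilon/(\kappa H^2)$. Choose $h\in[h_0,2h_0]$ with $1/h$ an integer. For small $c_1$, this is possible and
$$h\le\bar h/2\le1/(2H^3).$$

Divide $[0,1]^d$ into cells of side $h$. Let $\varphi(x)$ be half the distance from $x$ to the boundary of its cell $\mathcal C(x)$. Then
$$0\le\varphi\le h/4,\qquad \int\varphi=\frac h{4(d+1)}.$$
Give the cells independent uniform signs $\omega_{\mathcal C}$. Let $\mathcal M^\omega$ be the MDP of Section V with actions $a=\pm1$ and
$$f(x,a)=a\,\omega_{\mathcal C(x)}\varphi(x).$$
This function is $1/2$-Lipschitz, so Assumption 1 holds. In all MDPs in this proof, the rewards in component $0$ are fair coins.

Solving the Bellman equation for $\mathcal M^\omega$ shows that the average of $Q^*((0,x),a)$ over its two actions is
$$\frac H2+\frac{\gamma^3H}{1-\gamma^2}\int\varphi\ \ge\ \frac H2+\kappa H^2h.\tag{18}$$

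**Step 2: fixing the design.** Put
$$\ell=\frac{4T}{\kappa^2H},\qquad k=2\ell h^d+\ln(2T/h^d)+H\ln A.$$
By a Chernoff bound and a union bound, the following holds with probability at least $1/2$: for every $t$, each cell contains at most $k$ of the points $X_j$ with $t-\ell\le j<t$.

Consider the absolute errors of $\bar q_{T+1}(x_0)$ on $\mathcal M_1,\mathcal M_2,\mathcal M_A$ and $\mathcal M^\omega$, averaging the last over $\omega$. Their expectations sum to at most $4\epsilon$. We can therefore fix a design with the property above, together with the samples from the absorbing components, so that the conditional expectations sum to at most $8\epsilon$.

Write $B^{(2)},B^{(A)},B^\omega$ for the respective gains from maximization. Lemma 4(a) and (18) give
$$\mathcal L[B^{(2)}]\le8\epsilon,\qquad \mathcal L[B^{(A)}]\le8\epsilon,\qquad \mathbb E_\omega\mathcal L[B^\omega]\ge\kappa H^2h-8\epsilon.\tag{19}$$

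**Step 3: comparing the noise in $\mathcal M^\omega$ and $\mathcal M_2$.** Fix $\omega$. Couple the two MDPs using the same rewards, next positions and exit indicators. Couple the exit components maximally, independently for each sample.

Given an exit, the components disagree with probability $H|f|\le Hh/4$. In either MDP, each exit component has conditional probability at least $1/4$. Thus, given all samples of either MDP, each exit disagrees with probability at most $Hh$.

Let $Y$ be the labels in component $0$ of one MDP and $Y'$ those of the other. Let $\mathcal H$ be generated by all samples of the first. We claim that
$$\mathbb E[(Y_j-Y'_j)_+\mid\mathcal H]\le H^2h$$
for every $j$ and every action.

For a transition that exits, this follows from the disagreement bound. Otherwise, the two transitions have the same next state $(0,x)$. That state and its maximizing action $a^*$ in the first MDP are $\mathcal H$-measurable. Moreover,
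$$(Y_j-Y'_j)_+\le\gamma\sum_{1\le n<j}w_{jn}(x)\big(Y_n(0,a^*)-Y'_n(0,a^*)\big)_+.$$
The claim follows by induction.

Applying the claim in both directions gives $\mathbb E|Y_j-Y'_j|\le2H^2h$. Consequently,
$$\mathbb E(\eta_j-\eta'_j)^2\le\mathbb E(Y_j-Y'_j)^2\le2H^3h\le1.$$

With two actions, $B_t(x)$ is half the expected absolute difference of their estimates. Use (13), orthogonality of the martingale differences $\eta_j-\eta_j'$, and Lemma 4(c). Suppressing the argument $x$ of the weights, we obtain
$$\begin{aligned}B_t^\omega(x)&\le2\Big|\sum_{j\ge1}w_{tj}u_j\omega_{\mathcal C(X_j)}\varphi(X_j)\Big|+B_t^{(2)}(x)+\Big(\sum_{j\ge1}w_{tj}^2\Big)^{1/2}\\&\le2\Big|\sum_{j\ge1}w_{tj}u_j\omega_{\mathcal C(X_j)}\varphi(X_j)\Big|+193B_t^{(2)}(x).\end{aligned}\tag{20}$$

**Step 4: the weights concentrate in space.** Define
$$\mu_t(x)=\max_{\mathcal C}\sum_{j:X_j\in\mathcal C}w_{tj}(x)|u_j|.$$
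The cell sums in this definition add up to at most $H/2$, so their squares add up to at most $H\mu_t(x)/2$. By independence of the signs, the first term in (20) has mean at most $h\sqrt{H\mu_t(x)}$.

Apply $\mathcal L$ and use (12), (19) and the Cauchy–Schwarz inequality:
$$\kappa H^2h\le1552\epsilon+hH\sqrt{\mathcal L[\mu]}.$$
By the choice of $h$, the first term on the right is at most half the left side. Hence
$$\mathcal L[\mu]\ge\kappa^2H^2/4.$$

**Step 5: the weights concentrate in time.** Define $Z_t(x)$ in the same way as $\mu_t(x)$, but retain only indices $j\ge t-\ell$. Then $Z\ge\mu-\frac H2F^\ell$, and (12) gives
$$\mathcal L[Z]\ge\kappa^2H^2/8.$$
Each $Z_t(x)$ is a sum over at most $k$ indices. Lemma 4(b) and (19) therefore imply
$$8\epsilon\ge\frac1{192}\sqrt{\frac{\ln A}{Hk}}\,\frac{\kappa^2H^2}8.$$
Writing $k_0=\ln A/(H\bar h^2)$, we conclude that
$$k\ge c\,c_1^{-2}k_0.\tag{21}$$

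Finally, we bound the three terms defining $k$. Since $\bar h\le H^{-3}$, we have $k_0\ge H^2\ln A/\bar h$. Using $h_0\le h\le\bar h$ and $T=\bar h^{-(d+2)}\ln A$, we get
$$\ell h^d\le Ck_0,\qquad \ln(2T/h^d)\le C\big(1+\ln(1/c_1)\big)k_0,\qquad H\ln A\le k_0.$$
Thus $k\le C(1+\ln(1/c_1))k_0$. This contradicts (21) for sufficiently small $c_1$, depending only on $d$. ∎
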